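# A Short Proof of the Guarantees for Causal Inference with Learned Covariate Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, He and Zheng (2023) bound the error of conditional average treatment effect estimation when a covariate representation is learned from past experiments. Their theorem rests on a chain rule for Gaussian complexity, whose proof uses Dudley's entropy integral and Sudakov's minoration. We give a proof that needs neither. We label the possible prediction vectors by points of a product set and apply the Sudakov–Fernique comparison once. No entropy estimate or chaining sum appears. The theorem follows in full, with explicit constants and a logarithmic factor that no longer grows with the number of tasks. We also derive the accompanying guarantees for rerandomization and for the average treatment effect.

**Key words:** causal inference, covariate representation, Gaussian complexity

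## 1. Introduction

Past experiments can reveal which features of a high-dimensional covariate matter in a new experiment. Wu, He and Zheng (2023) use this observation by fitting a shared representation $\mathbf h\in\mathcal H$ to $K$ historical tasks, and then fitting only task-specific functions $f\in\mathcal F$ to the new task. Their main guarantee, Theorem 2 of their paper, bounds the error in the conditional average treatment effect (CATE). The same estimate drives their results on rerandomization and on the average treatment effect (ATE). They obtain it by citing the transfer learning theorem of Tripuraneni, Jordan and Jin (2020). A complete proof meets two challenges.

**Challenge in separating the two classes:** The assumptions control the Gaussian complexity of $\mathcal H$, and that of $\mathcal F\circ\mathbf h$ for each fixed $\mathbf h$. The learned representation depends on the data, so one has to control all of $\mathcal F\circ\mathcal H$. An inequality that does so is called a *chain rule*.

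**Challenge in passing from covers to complexities:** Covers of the two classes are easily combined, but the hypotheses and the conclusion concern Gaussian averages. Tripuraneni et al. (2020) therefore convert in both directions. Sudakov's minoration, itself proved by Gaussian comparison, turns each complexity into an entropy bound. Dudley's chaining bound then turns the combined entropy back into a complexity. This is the simplest earlier proof that we know.

In this work, we remove both conversions. A separated set of representations and a separated set of predictions together have enough points to *name* the cells of a cover of the composite class. Distant predictions receive distant names, and Gaussian comparison finishes the argument.

The form of the chain rule, the two-level cover, and the two-stage use of task diversity are due to Tripuraneni et al. (2020). Comparison with a Gaussian process built scale by scale is classical; see Fernique (1975). Our contribution is to build that process from the two classes themselves, so that the assumptions already bound its supremum. Other chain rules include those of Maurer (2014) and Chu and Raginsky (2023), which use majorizing measures and different complexity measures for $\mathcal F$, and the local Rademacher version of Watkins et al. (2023). Zadik (2026) and Khribch and Chérief-Abdellatif (2026) study Gaussian suprema through Bayes risk and mutual information. We need none of these results.

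**Our results:** (1) We prove the chain rule in two short steps, using only counting and the Sudakov–Fernique inequality. (2) We deduce the CATE theorem, with $\log(2n)$ in place of $\log(nK)$. The only further tools are symmetrization and the bounded differences inequality, which the earlier proof also uses. (3) We derive the rerandomization and ATE theorems from the same estimate.

## 2. Problem Setup

There are independent tasks $T_0,T_1,\dots,T_K$. The current task is $T_0$, and $\mathcal T=\{T_1,\dots,T_K\}$ is the history. Each task consists of i.i.d. triples $(X,I,Y)$, with covariate $X\in\mathcal X\subset\mathbb R^d$, treatment $I\in\{0,1\}$ and outcome $Y=Y(I)$. Let $T_{k,l}$ be the arm of $T_k$ with $I=l$. As in Wu et al. (2023), $|T_0|=n_0$ and $|T_{k,l}|=n$ for $k\ge1$. We condition throughout on the historical treatment indicators.

**Assumption 1** (Unconfoundedness). In each task, $(Y(0),Y(1))$ and $I$ are independent given $X$.

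**Assumption 2** (Overlap). In each task, $0<\mathbb P(I=1\mid X)<1$ almost surely.

For the current task, write $p_l=\mathbb P(I=l)>0$ and $\mu_l(x)=\mathbb E[Y(l)\mid X=x]$. The CATE is $\tau=\mu_1-\mu_0$.

Let $\mathcal H$ be a class of maps $\mathcal X\to\mathbb R^s$, and $\mathcal F$ a class of maps $\mathbb R^s\to\mathbb R$. The estimator consists of two least squares fits:

$$\big((\hat f_{k,l}),\hat{\mathbf h}\big)\in\arg\min_{f_{k,l}\in\mathcal F,\ \mathbf h\in\mathcal H}\ \sum_{k=1}^K\sum_{l=0}^1\sum_{(X,Y)\in T_{k,l}}\big(Y-f_{k,l}\circ\mathbf h(X)\big)^2,\tag{1}$$

$$\hat f_l\in\arg\min_{f\in\mathcal F}\sum_{(X,Y)\in T_{0,l}}\big(Y-f\circ\hat{\mathbf h}(X)\big)^2,\qquad l=0,1.\tag{2}$$

We set $\hat\tau=\hat f_1\circ\hat{\mathbf h}-\hat f_0\circ\hat{\mathbf h}$. As usual, minimizers are taken to exist, and minimizers and suprema to be measurable.

## 3. Our Construction

Write $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. The Gaussian width of a nonempty subset $S$ of a Euclidean space is
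$$w(S)=\mathbb E\sup_{t\in S}\langle g,t\rangle,$$
where $g$ is a standard Gaussian vector. Width is monotone and positively homogeneous, and $w(S\times S')=w(S)+w(S')$.

The Sudakov–Fernique inequality says that, for maps $a,b$ from an index set $S$ into Euclidean spaces,

$$|a(t)-a(t')|\le|b(t)-b(t')|\ \text{ for all }t,t'\in S\quad\Longrightarrow\quad w(a(S))\le w(b(S)).\tag{SF}$$

Its short proof is recalled in the supplement.

An *$\varepsilon$-net* of a bounded set is a maximal subset whose pairwise distances exceed $\varepsilon$. It is finite, and every point of the set is within $\varepsilon$ of it.

In the next lemma, $U$ stands for the possible representations of the sample, and $\mathcal A$ for the task-specific functions.

**Lemma 1** (Chain rule). *Let $B,L>0$. Let $U$ be a nonempty bounded subset of a Euclidean space, and $\mathcal A$ a nonempty family of $L$-Lipschitz maps $U\to[-B,B]^N$. Put*
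$$\mathcal A(u)=\{a(u):a\in\mathcal A\},\qquad \mathcal A(U)=\bigcup_{u\in U}\mathcal A(u),\qquad W=L\,w(U)+\sup_{u\in U}w(\mathcal A(u)).$$
*Then, for every integer $J\ge1$,*
$$w(\mathcal A(U))\le 8JW+2^{1-J}BN.$$

*Proof.* Rescale $U$ so that $L=1$.

**Step 1: Label.** Fix $\varepsilon>0$ and an $\varepsilon$-net $P$ of $U$. For each $v\in P$ take an $\varepsilon$-net $Q_v$ of $\mathcal A(v)$, and let $Q$ be one of these nets with the most points.

Each $a(u)$ is within $\varepsilon$ of $a(v)$ for some $v\in P$, hence within $2\varepsilon$ of $Q_v$. So $\mathcal A(U)$ can be partitioned into at most $\#P\cdot\#Q$ cells of diameter at most $4\varepsilon$. Label the cells arbitrarily by distinct points of $P\times Q$, and let $c_\varepsilon(t)$ be the label of the cell containing $t$. The labels have width at most $w(P)+w(Q)\le W$, and distinct labels are more than $\varepsilon$ apart. Thus

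$$|t-t'|>4\varepsilon\quad\Longrightarrow\quad|c_\varepsilon(t)-c_\varepsilon(t')|>\varepsilon.\tag{3}$$

**Step 2: Compare.** The diameter of $\mathcal A(U)$ is at most $D=2B\sqrt N$. Put $\varepsilon_j=2^{-j}D/4$ and concatenate the labels into $c=(c_{\varepsilon_1},\dots,c_{\varepsilon_J})$. The range of $c$ lies in a product of $J$ sets, each of width at most $W$.

Let $S$ be a $2^{-J}D$-net of $\mathcal A(U)$. Distinct $t,t'\in S$ satisfy $4\varepsilon_j<|t-t'|\le8\varepsilon_j$ for some $j\in\{1,\dots,J\}$, so (3) gives
$$|t-t'|\le 8\,|c(t)-c(t')|.$$
By (SF), $w(S)\le8w(c(S))\le8JW$. Finally, $w(\mathcal A(U))\le w(S)+2^{-J}D\,\mathbb E|g|$ and $\mathbb E|g|\le\sqrt N$. ∎

A label need not be close to the point it names. This freedom lets all representations borrow their labels from one set $Q$, which belongs to a single fixed representation. That is how the supremum over $u$ moves outside the expectation.

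## 4. Theoretical Results

Assumptions and theorems are numbered as in Wu et al. (2023). The proofs are in the supplement.

### 4.1. Assumptions

**Assumption 3** (Shared representation). In every task $k$ and arm $l$, the covariate has the same law $\mathbb P_{\mathcal X}$. The conditional law of the outcome depends on $X$ only through a function of $\mathbf h^*(X)$. We write its mean as $f_l^{(k)}\circ\mathbf h^*(X)$.

By Assumptions 1–3, $\mu_l=f^{(0)}_l\circ\mathbf h^*$. Let $\|\cdot\|$ denote the norm of $L^2(\mathbb P_{\mathcal X})$.

**Assumption 4** (Regularity and realizability). All outcomes and all functions $f\circ\mathbf h$, with $f\in\mathcal F$ and $\mathbf h\in\mathcal H$, are bounded in absolute value by $B$. Each $f\in\mathcal F$ is $L$-Lipschitz. Moreover, $\mathbf h^*\in\mathcal H$ and every $f_l^{(k)}\in\mathcal F$.

Wu et al. (2023) also require $\operatorname{Cov}[\mathbf h^*(X)]$ to have full rank, which we do not use. With $X_i$ i.i.d. from $\mathbb P_{\mathcal X}$, define
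$$\mathcal G_m(\mathcal H)=\frac1m\,\mathbb E\,w\big(\{(\mathbf h(X_i))_{i\le m}:\mathbf h\in\mathcal H\}\big),$$
$$\bar{\mathcal G}_m(\mathcal F)=\frac1m\sup_{\mathbf h\in\mathcal H,\ x_1,\dots,x_m\in\mathcal X}w\big(\{(f\circ\mathbf h(x_i))_{i\le m}:f\in\mathcal F\}\big).$$

**Assumption 5** (Gaussian complexity). For some $C_1,C_2>0$ and $\gamma_1,\gamma_2\in(0,\frac12]$, we have $\bar{\mathcal G}_m(\mathcal F)\le C_1m^{-\gamma_1}$ and $\mathcal G_m(\mathcal H)\le C_2m^{-\gamma_2}$ for all $m\ge1$.

**Assumption 6** (Task diversity). For some $\nu_K,\epsilon_K>0$ and all $\mathbf h\in\mathcal H$,
$$\sup_{f_0\in\mathcal F}\inf_{f\in\mathcal F}\|f\circ\mathbf h-f_0\circ\mathbf h^*\|^2\le\frac1{2K\nu_K}\sum_{k=1}^K\sum_{l=0}^1\inf_{f\in\mathcal F}\|f\circ\mathbf h-f_l^{(k)}\circ\mathbf h^*\|^2+\epsilon_K.$$

We read two points as in Tripuraneni et al. (2020), whose theorem Wu et al. (2023) invoke. The complexities carry the factor $1/m$, which the appendix of the latter paper omits. The constants $\nu_K,\epsilon_K$ do not depend on $\mathbf h$.

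### 4.2. Design and estimation with the learned representation

We begin with rerandomization using the Mahalanobis distance (ReM). Let the acceptance probability be $\alpha\in(0,1)$, and let the treated fraction tend to $\rho\in(0,1)$ as $n_0\to\infty$. Consider $\sqrt{n_0}$ times the error of the difference in means as an estimator of the sample ATE. Given $\mathcal T$, let $V_{\rm Meta}$ and $V_X$ be the variances of its limit law when ReM balances $\hat{\mathbf h}(X)$ and $X$, respectively. For the two designs and the ratio below to be defined, both covariate vectors have finite invertible covariance matrices and $V_X>0$. Put
$$v_m=\alpha^{-1}F_{\chi^2_{m+2}}\big(F^{-1}_{\chi^2_m}(\alpha)\big)\in(0,1],$$
where $F_{\chi^2_m}$ is the chi-squared distribution function.

**Theorem 1.** *Suppose Assumptions 1–6 hold, $\mathcal F$ consists of linear functions, and $Y(l)=\theta_l^{\mathsf T}\mathbf h^*(X)$ in the current task. For fixed $K$ there is $C_3>0$ such that, for every $\varepsilon>0$,*
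$$\lim_{n\to\infty}\mathbb P\Big(\frac{V_{\rm Meta}}{V_X}\le\frac{v_s}{v_d}+C_3\epsilon_K+\varepsilon\Big)=1.$$

The original statement has $\epsilon_K^{1/2}+\epsilon_K$ in place of $\epsilon_K$. We turn next to the main theorem.

**Theorem 2** (Main theorem). *Under Assumptions 1–6, for $0<\delta<\frac12$, with probability at least $1-2\delta$,*

$$\|\hat\tau-\tau\|^2=O\left(\frac{\log(2n)}{\nu_K}\big(n^{-\gamma_1}+(nK)^{-\gamma_2}\big)+n_0^{-\gamma_1}+\sqrt{\frac{\log(2/\delta)}{nK\nu_K^2}}+\sqrt{\frac{\log(2/\delta)}{n_0}}+\epsilon_K\right).\tag{4}$$

*The expectation of $\|\hat\tau-\tau\|^2$ over all the data satisfies the same bound without the two terms containing $\delta$. The implied constants depend only on $B,L,C_1,C_2$ and $p_1$.*

This implies the bound of Wu et al. (2023), which has $\log(nK)$ in the first term. Indeed, $\log(2n)\le2\log(nK)$ when $nK\ge2$, and when $n=K=1$ the third term absorbs the first. Explicit constants are given in (5)–(7).

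Lastly, consider the ATE $\bar\tau=\mathbb E\,\tau(X)$ when $I$ is independent of $(X,Y(0),Y(1))$. We use cross-fitting (Chernozhukov et al. 2018) with a fixed number $M\ge2$ of folds. Split each current arm as evenly as possible, without looking at covariates or outcomes. Let $S_m$ be the union of the $m$th folds of the two arms. Let $\hat\mu_{l,m}$ be the function $\hat f_l\circ\hat{\mathbf h}$ obtained from (2) with $S_m$ left out. With $\hat p_l=|T_{0,l}|/n_0$, the doubly robust estimator is
$$\hat\tau_{\rm DR}=\frac1{n_0}\sum_{l=0}^1(-1)^{1-l}\sum_{m=1}^M\sum_{i\in S_m}\Big(\hat\mu_{l,m}(X_i)+\frac{\mathbf 1\{I_i=l\}}{\hat p_l}\big(Y_i-\hat\mu_{l,m}(X_i)\big)\Big).$$
We set it to zero if an arm is empty.

**Theorem 3.** *In this setting, under Assumptions 1–6 and given $\mathcal T$, we have $\sqrt{n_0}(\hat\tau_{\rm DR}-\bar\tau)=\mathcal D_{n_0}+\mathcal E_{n_0}$, where $\mathcal D_{n_0}\xrightarrow{d}\mathcal N(0,V_{\rm optimal})$ as $n_0\to\infty$ and*
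$$V_{\rm optimal}=\mathbb E\Big[\frac{\operatorname{Var}[Y(1)\mid X]}{p_1}+\frac{\operatorname{Var}[Y(0)\mid X]}{p_0}+(\tau(X)-\bar\tau)^2\Big].$$
*The remainder satisfies $\mathbb E[\mathcal E_{n_0}\mid\mathcal T]=0$. With probability at least $1-\delta$, the moment $\mathbb E[\mathcal E_{n_0}^2\mid\mathcal T]$ obeys the bound in (4), with a constant that also depends on $M$.*

Here $V_{\rm optimal}$ is the semiparametric efficiency bound of Hahn (1998).

## 5. Conclusion

The difficult part of these guarantees is the chain rule for Gaussian complexity. Once separated sets are used as labels, it follows from counting and one Gaussian comparison. The CATE theorem then takes two applications of the standard least squares bound.

# Supplementary Material

## 6. Supplementary materials for Section 3

**A recap of Gaussian comparison**

We recall the standard interpolation proof of (SF), as in Chatterjee (2005). Let $S$ be finite and let $g,g'$ be independent standard Gaussian vectors. For $\beta>0$ and $\theta\in[0,1]$, put
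$$G_t=\sqrt{1-\theta}\,\langle g,a(t)\rangle+\sqrt\theta\,\langle g',b(t)\rangle,\qquad \pi_t=\frac{e^{\beta G_t}}{\sum_{t'}e^{\beta G_{t'}}}.$$
For $0<\theta<1$, Gaussian integration by parts gives
$$\frac{d}{d\theta}\,\mathbb E\,\frac1\beta\log\sum_te^{\beta G_t}=\frac\beta4\,\mathbb E\sum_{t,t'}\pi_t\pi_{t'}\big(|b(t)-b(t')|^2-|a(t)-a(t')|^2\big)\ge0.$$
Compare $\theta=0$ with $\theta=1$ and let $\beta\to\infty$. For infinite $S$, exhaust a countable dense subset of $a(S)$ by finite sets and use monotone convergence.

## 7. Supplementary materials for Section 4

**A recap of the least squares bound**

The following is the usual bound for empirical risk minimization (see Bartlett and Mendelson 2002), in the form we need.

**Lemma 2.** *Let $(Z_i,Y_i)_{i\le N}$ be independent, with $|Y_i|\le B$ and $\mathbb E[Y_i\mid Z_i]=\mu(Z_i)$. Let $\hat q$ minimize $\sum_i(Y_i-q(Z_i))^2$ over a class $\mathcal Q$ of functions with values in $[-B,B]$. Write*
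$$\|q\|_Z^2=\frac1N\sum_i\mathbb E\,q(Z_i)^2,\qquad\mathcal Q(Z)=\{(q(Z_i))_{i\le N}:q\in\mathcal Q\}.$$
*Then $\|\hat q-\mu\|_Z^2\le\inf_{q\in\mathcal Q}\|q-\mu\|_Z^2+\Delta$ for a random variable $\Delta\ge0$ satisfying, for all $\delta\in(0,1)$,*
$$\mathbb E\Delta\le\frac{21B}{N}\,\mathbb E\,w(\mathcal Q(Z)),\qquad\mathbb P\Big(\Delta>\mathbb E\Delta+6B^2\sqrt{\frac{\log(1/\delta)}N}\Big)\le\delta.$$

*Proof.* Put $\ell_i(q)=(Y_i-q(Z_i))^2\in[0,4B^2]$, and let
$$\xi(q)=\frac1N\sum_i\big(\mathbb E\ell_i(q)-\ell_i(q)\big),\qquad\Delta=\sup_q\xi(q)-\inf_q\xi(q).$$
The population risk $N^{-1}\sum_i\mathbb E\ell_i(q)$ equals $\|q-\mu\|_Z^2$ plus a constant. The first claim therefore follows from the minimality of $\hat q$.

Introduce an independent copy of the sample and symmetrize with independent uniform signs $\sigma_i$. For either choice of $\pm$,
$$\mathbb E\sup_q\pm\xi(q)\le\frac2N\,\mathbb E\sup_q\sum_i\sigma_i\ell_i(q)\le\frac{\sqrt{2\pi}}N\,\mathbb E\sup_q\sum_ig_i\ell_i(q)\le\frac{4B\sqrt{2\pi}}N\,\mathbb E\,w(\mathcal Q(Z)).$$
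The middle step is Jensen's inequality, with $g_i=\sigma_i|g_i|$ and $\mathbb E|g_i|=\sqrt{2/\pi}$. The last step is (SF), since $|\ell_i(q)-\ell_i(q')|\le4B|q(Z_i)-q'(Z_i)|$. Adding the two bounds and using $8\sqrt{2\pi}<21$ bounds $\mathbb E\Delta$.

Changing one observation changes $\Delta$ by at most $c=8B^2/N$. The bounded differences inequality (McDiarmid 1989) gives $\mathbb P(\Delta>\mathbb E\Delta+t)\le\exp(-2t^2/(Nc^2))$, which proves the tail bound. ∎

**Proof of Theorem 2**

Let
$$\eta=\max_{l=0,1}\ \inf_{f\in\mathcal F}\|f\circ\hat{\mathbf h}-\mu_l\|^2.$$
This quantity depends only on $\mathcal T$.

*Historical tasks.* Pool the $N=2nK$ observations, with observation $i$ coming from $T_{k_i,l_i}$. Then (1) is a single least squares problem with inputs $Z_i=(k_i,l_i,X_i)$. Its set of prediction vectors is $\mathcal A(U)$, where
$$U=\{(\mathbf h(X_i))_{i\le N}:\mathbf h\in\mathcal H\},\qquad\mathcal A=\{(u_i)_{i\le N}\mapsto(f_{k_i,l_i}(u_i))_{i\le N}:f_{k,l}\in\mathcal F\}.$$
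Each map in $\mathcal A$ is $L$-Lipschitz. For $u\in U$, the set $\mathcal A(u)$ is a product over the $2K$ arms. Assumption 5 therefore gives
$$\sup_{u\in U}w(\mathcal A(u))\le NC_1n^{-\gamma_1},\qquad\mathbb E\,w(U)\le NC_2N^{-\gamma_2}.$$
In particular, $U$ is almost surely bounded, since two points at distance $r$ have width $r/\sqrt{2\pi}$.

Apply Lemma 2, whose infimum is zero by realizability, and bound the width by Lemma 1 with $J=\lceil\log_2(2n)\rceil$. We obtain
$$\frac1{2K}\sum_{k,l}\|\hat f_{k,l}\circ\hat{\mathbf h}-f_l^{(k)}\circ\mathbf h^*\|^2\le\Delta_1.$$
Together with Assumption 6 at $\mathbf h=\hat{\mathbf h}$, this yields

$$\eta\le\frac{\Delta_1}{\nu_K}+\epsilon_K,\qquad\mathbb E\Delta_1\le21B\Big(8J\big(C_1n^{-\gamma_1}+LC_2(2nK)^{-\gamma_2}\big)+\frac Bn\Big).\tag{5}$$

*Current task.* Condition on $\mathcal T$. The two fits in (2) form one least squares problem with inputs $Z_i=(X_i,I_i)$ and predictors $q(x,l)=f_l\circ\hat{\mathbf h}(x)$. Its set of prediction vectors is a product over the two arms, of width at most $\sum_lC_1|T_{0,l}|^{1-\gamma_1}\le2C_1n_0^{1-\gamma_1}$. Both arms have covariate law $\mathbb P_{\mathcal X}$, so Lemma 2 gives

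$$\sum_{l=0}^1p_l\|\hat f_l\circ\hat{\mathbf h}-\mu_l\|^2\le\eta+\Delta_0,\qquad\mathbb E[\Delta_0\mid\mathcal T]\le42BC_1n_0^{-\gamma_1}.\tag{6}$$

Since $p_0p_1(x-y)^2\le p_1x^2+p_0y^2$ for real $x,y$, inequalities (5) and (6) give

$$p_0p_1\|\hat\tau-\tau\|^2\le\frac{\Delta_1}{\nu_K}+\Delta_0+\epsilon_K.\tag{7}$$

Taking expectations proves the bound in mean. By Lemma 2, with probability at least $1-2\delta$, both
$$\Delta_1\le\mathbb E\Delta_1+6B^2\sqrt{\frac{\log(1/\delta)}{2nK}}\qquad\text{and}\qquad\Delta_0\le\mathbb E[\Delta_0\mid\mathcal T]+6B^2\sqrt{\frac{\log(1/\delta)}{n_0}}$$
hold. Substituting these into (7) proves (4). ∎

**Proof of Theorem 1**

Like Wu et al. (2023), we use the limit theorem for ReM of Li, Ding and Rubin (2018, Theorem 1 and Propositions 1–2). Its conditions hold almost surely for i.i.d. units with finite second moments and invertible covariate covariance. It states that, when $m$ covariates are balanced, the limit law has variance $V(1-R^2+v_mR^2)$. Here
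$$V=\frac{\operatorname{Var}Y(1)}\rho+\frac{\operatorname{Var}Y(0)}{1-\rho}-\operatorname{Var}\big(Y(1)-Y(0)\big),$$
and $VR^2$ is the same expression for the linear projections of $Y(0),Y(1)$ on those covariates.

Put $\tilde Y=(1-\rho)Y(1)+\rho Y(0)$. Expanding gives $V=\operatorname{Var}\tilde Y/(\rho(1-\rho))$, and the same identity holds for the projections. So $1-R^2$ is the fraction of $\operatorname{Var}\tilde Y$ left unexplained by linear regression on the covariates.

For the covariates $\hat{\mathbf h}(X)$, consider the linear predictors $(1-\rho)f_1\circ\hat{\mathbf h}+\rho f_0\circ\hat{\mathbf h}$ with $f_0,f_1\in\mathcal F$. Since $Y(l)=\mu_l(X)$, convexity gives $1-R^2\le\eta/\operatorname{Var}\tilde Y$. Also $V_X\ge Vv_d$. Hence
$$\frac{V_{\rm Meta}}{V_X}\le\frac{v_s}{v_d}+\frac{\eta}{v_d\operatorname{Var}\tilde Y}.$$
By (5) and Markov's inequality, $\eta\le\epsilon_K+o_p(1)$ as $n\to\infty$. Take $C_3=1/(v_d\operatorname{Var}\tilde Y)$. ∎

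**Proof of Theorem 3**

We adapt the decomposition of Wu et al. (2023), centering the remainder within each fold. Condition on $\mathcal T$ throughout.

Let $\tilde\tau$ be $\hat\tau_{\rm DR}$ with each $\hat\mu_{l,m}$ replaced by $\mu_l$. Further replacing $\hat p_l$ by $p_l$ changes $\sqrt{n_0}\,\tilde\tau$ by $o_p(1)$, because $\hat p_l\to p_l$ and the variables $\mathbf 1\{I_i=l\}(Y_i-\mu_l(X_i))$ are i.i.d., bounded and centered. The central limit theorem then gives $\sqrt{n_0}(\tilde\tau-\bar\tau)\xrightarrow{d}\mathcal N(0,V_{\rm optimal})$.

Put
$$e_{l,m}=\hat\mu_{l,m}-\mu_l,\qquad\bar e_{l,m}=\int e_{l,m}\,d\mathbb P_{\mathcal X},\qquad\omega_{l,i}=1-\frac{\mathbf 1\{I_i=l\}}{\hat p_l}.$$
Let $\Omega$ be the event that $\hat p_l\ge p_l/2$ for both $l$, so that $\mathbb P(\Omega)\to1$. Define $\mathcal E_{n_0}=0$ off $\Omega$, and on $\Omega$ define
$$\mathcal E_{n_0}=\frac1{\sqrt{n_0}}\sum_{l,m}(-1)^{1-l}\sum_{i\in S_m}\omega_{l,i}\big(e_{l,m}(X_i)-\bar e_{l,m}\big).$$

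On $\Omega$, the even split gives $|\sum_{i\in S_m}\omega_{l,i}|\le2+2/p_l$. Since $|\bar e_{l,m}|\le2B$, on this event
$$\sqrt{n_0}(\hat\tau_{\rm DR}-\tilde\tau)-\mathcal E_{n_0}=\frac1{\sqrt{n_0}}\sum_{l,m}(-1)^{1-l}\bar e_{l,m}\sum_{i\in S_m}\omega_{l,i}=O(n_0^{-1/2}).$$
Thus $\mathcal D_{n_0}=\sqrt{n_0}(\hat\tau_{\rm DR}-\bar\tau)-\mathcal E_{n_0}$ has the stated limit.

Now fix $m$, and condition also on the treatment indicators, the folds, and the data outside $S_m$. The variables $e_{l,m}(X_i)-\bar e_{l,m}$, $i\in S_m$, are then independent and centered, with variance at most $\|e_{l,m}\|^2$. On $\Omega$ the weights are fixed and satisfy $|\omega_{l,i}|\le2/p_l$. Summing over the $2M$ pairs $(l,m)$ and using Cauchy–Schwarz, we get
$$\mathbb E\,\mathcal E_{n_0}=0,\qquad\mathbb E\,\mathcal E_{n_0}^2=O\Big(\max_{l,m}\mathbb E\big[\mathbf 1_\Omega\|e_{l,m}\|^2\big]\Big).$$

On $\Omega$, each $\hat\mu_{l,m}$ is fitted to at least $\lfloor n_0p_l/4\rfloor$ observations. Lemma 2, applied given the indicators and folds, yields $\mathbb E[\mathbf 1_\Omega\|e_{l,m}\|^2]\le\eta+O(n_0^{-\gamma_1})$. When $n_0<4/p_l$, this follows instead from $|e_{l,m}|\le2B$. Therefore
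$$\mathbb E[\mathcal E_{n_0}^2\mid\mathcal T]=O(\eta+n_0^{-\gamma_1}).$$
Inequality (5) and the tail bound for $\Delta_1$ complete the proof. ∎
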